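# A Short Proof of the Separation Theorem for Sequence-Based LQG Control over TCP-like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finite-horizon linear quadratic control over TCP-like networks that delay and lose packets, where the controller sends sequences of inputs to a buffered actuator. Delays and noises are mutually independent, and the delays toward the actuator are identically distributed. Fischer, Hekler, Dolgov, and Hanebeck showed that the optimal controller applies a Riccati gain to the conditional mean of an augmented state. We derive their theorem from one linear identity for conditional means, which concerns only the proposed controller. The proof uses no dynamic programming, no noise covariance, and no estimation error. It covers all measurable control laws and needs finite second moments in place of Gaussian distributions.

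## 1 INTRODUCTION

When a control loop is closed over a packet network, inputs and measurements may arrive late, out of order, or not at all. Sequence-based control counters this by filling each packet with inputs for several time steps, so that the actuator has a reserve when later packets fail to arrive [2]. If receptions are acknowledged at once, the network is called TCP-like. For such networks with losses only, the Linear Quadratic Gaussian (LQG) problem is solved in [3] for single inputs and in [4] for sequences.

Fischer et al. [1] solved the problem with both losses and random delays. They write the loop as a Markovian Jump Linear System (MJLS) whose mode is observed one step late, a class for which the state feedback problem is treated in [5]. They then apply dynamic programming along the lines of [6, Sec. 5.2]. The cost-to-go accumulates terms in the estimation error, and a separate lemma shows that the control cannot influence them. The extension to several sensors in [7] relies on the same proof.

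A second line of proofs in LQG theory replaces dynamic programming by a completion of squares [8, Ch. 8]. Each square is split into a control part and an estimation part, and the latter must again be shown to be the same for all control laws. The need for this step is discussed in [9], and a discrete-time treatment without Gaussian assumptions is given in [10].

A third line works with costates and first-order conditions [11]. It has been applied to MJLS in [12], [13] and to certainty equivalence under partial information in [14].

In this paper, we use the costate method to prove the full theorem of [1], under the independence assumptions stated in Sec. 2. We write the gain formula and the Riccati recursion as one linear equation, which gives the costate of the proposed controller directly. We then compare any other controller with the proposed one on the same realization. The difference of the two trajectories is known to the proposed controller, so it can be taken out of conditional expectations, and the cross term in the cost vanishes. Nothing has to be estimated in the competing loop.

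The tools are classical. Besides the costate method, we use the idea that the effect of known inputs can be subtracted from linear measurements (see [15], [6], [10]) and the range property of semidefinite block matrices [16]. The model and the control law are those of [1], and the Markov description of the buffer comes from [17]. Our contribution is the shorter argument. Everything it needs from these sources is proved below.

### 1.1 Notation

We write $a_{0:k}$ for $(a_0,\dots,a_k)$ and $(a;b)$ for the column obtained by stacking $a$ and $b$. The matrix $M^\dagger$ is the Moore–Penrose pseudoinverse of $M$. For a symmetric positive semidefinite matrix we write $M\succeq0$ and $\|a\|_M^2=a^\top Ma$. All functions are measurable, and identities between random variables hold almost surely.

### 1.2 Outline

Sec. 2 states the problem, and Sec. 3 contains the proof. Sec. 4 compares it with the earlier arguments, and Sec. 5 concludes.

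## 2 SYSTEM SETUP & PROBLEM FORMULATION

The plant and the sensor are

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k. \tag{1}$$

The packet sent to the actuator at time $k$ has delay $\tau_k$, and the measurement $y_k$ has delay $\tau^{SC}_k$. Delays take values in $\mathbb N_0\cup\{\infty\}$, where $\infty$ means loss. We assume the following.

- The variables $x_0$ and $w_k,v_k,\tau_k,\tau_k^{SC}$, $k\ge0$, are mutually independent.
- The vectors $x_0$ and $w_k$ have finite second moments, and $\mathrm E\{w_k\}=0$.
- The probabilities $q_s=\mathrm{Prob}[\tau_k=s]$ are the same for all $k\geq0$.

For a fixed $N\in\mathbb N_0$, the controller sends the sequence $U_k=(u_{k|k};\dots;u_{k+N|k})$ at time $k$. The actuator uses the newest sequence it has received. If that sequence has expired, it applies a fixed default input $u^d$. Thus

$$u_k=u_{k|k-\theta_k},\qquad \theta_k=\min\big(\{s\in\{0,\dots,N\}:\tau_{k-s}\le s\}\cup\{N+1\}\big), \tag{2}$$

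where $u_{k|k-N-1}=u^d$. We call $\theta_k$ the age of the buffer. The buffer initially holds default inputs. To express this, we give all sequences with $k<0$ the entries $u^d$ and the delay $0$, so that $\theta_{-1}=0$.

The time-stamped measurements arriving at time $k$ form the set $\mathcal Z_k=\{(t,y_t):t+\tau^{SC}_t=k\}$. The acknowledgments reveal the past ages, so the controller knows

$$\mathcal I_k=(\mathcal Z_{1:k},\,U_{0:k-1},\,\theta_{0:k-1}).$$

A control law $\mu$ is admissible if $U_k=\mu_k(\mathcal I_k)$ for all $k$. Given a horizon $T$, weights $Q_k\succeq0$, and positive definite weights $R_k$, the problem is to minimize

$$\mathcal J(\mu)=\mathrm E\Big\{\sum_{k=0}^{T}\|x_k\|^2_{Q_k}+\sum_{k=0}^{T-1}\|u_k\|^2_{R_k}\Big\}\in[0,\infty] \tag{3}$$

over all admissible laws.

**Remark 1.** This is the problem of [1], without its assumptions of Gaussian distributions, controllability, and observability. The formulas for $\theta_k$ and $\mathcal Z_k$ follow the verbal definitions given there. The independence of the two links is implicit in [1], where it enters the proof of Lemma 1.

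## 3 DERIVATION OF THE OPTIMAL CONTROLLER

Sec. 3.1 recalls the MJLS model of [1]. Sec. 3.2 defines the control law and proves that it is optimal. Two short lemmas are proved at the end of the section.

### 3.1 System Modeling

Let $\eta_k$ stack the default input $u^d$ and all entries $u_{t|s}$ with $s<k\le t\le s+N$. These are the entries that were sent before time $k$ and have not expired. There are selection matrices $F,G,H_i,J_i$ with

$$\eta_{k+1}=F\eta_k+GU_k,\qquad u_k=H_{\theta_k}\eta_k+J_{\theta_k}U_k .$$

Here $H_0=0$, and $J_0$ selects $u_{k|k}$. For $i\ge1$, we have $J_i=0$, and $H_i$ selects $u_{k|k-i}$. Define

$$\tilde A_i=\begin{bmatrix}A&BH_i\\0&F\end{bmatrix},\quad \tilde B_i=\begin{bmatrix}BJ_i\\G\end{bmatrix},\quad \tilde Q_{k,i}=\begin{bmatrix}Q_k&0\\0&H_i^\top R_kH_i\end{bmatrix},\quad \tilde R_{k,i}=J_i^\top R_kJ_i .$$

The augmented state is $\xi_k=(x_k;\eta_k)$. We treat state and sequence together by setting

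$$z_k=(\xi_k;U_k),\qquad D_i=[\tilde A_i\ \ \tilde B_i],\qquad W_{k,i}=\mathrm{diag}(\tilde Q_{k,i},\tilde R_{k,i}).$$

With $\tilde w_k=(w_k;0)$ and $\tilde Q_T=\mathrm{diag}(Q_T,0)$, the dynamics and the cost become

$$\xi_{k+1}=D_{\theta_k}z_k+\tilde w_k,\qquad \mathcal J(\mu)=\mathrm E\Big\{\sum_{k=0}^{T-1}\|z_k\|^2_{W_{k,\theta_k}}+\|\xi_T\|^2_{\tilde Q_T}\Big\}. \tag{4}$$

No mixed term appears in the cost because one of $H_i,J_i$ is always zero.

For $i,j\in\{0,\dots,N+1\}$ and $\bar\jmath=\min(j,N)$, let

$$p_{ji}=\begin{cases}q_i,& i\le\bar\jmath,\\ 1-q_0-\dots-q_{\bar\jmath},& i=\bar\jmath+1,\\ 0,&\text{otherwise.}\end{cases} \tag{5}$$

This is the transition matrix of [1], with the last diagonal entry chosen so that its row sums to one. Lemma 2 shows that, under every admissible law,

$$\mathrm{Prob}[\theta_k=i\mid\mathcal I_k,\xi_k,w_k]=p_{\theta_{k-1}i}. \tag{6}$$

### 3.2 Calculation of the Control Law

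**The gain.** Start from $K_{T,j}=\tilde Q_T$. For $k=T-1,\dots,0$ and each $j$, partition

$$\Gamma_{k,j}=\sum_{i=0}^{N+1}p_{ji}\big(W_{k,i}+D_i^\top K_{k+1,i}D_i\big)=\begin{bmatrix}S&Y^\top\\Y&M\end{bmatrix} \tag{7}$$

according to $z=(\xi;U)$, and set

$$L_{k,j}=-M^\dagger Y,\qquad K_{k,j}=S-Y^\top M^\dagger Y. \tag{8}$$

Written out, the blocks are

$$S=\sum_ip_{ji}\big(\tilde Q_{k,i}+\tilde A_i^\top K_{k+1,i}\tilde A_i\big),\quad Y=\sum_ip_{ji}\tilde B_i^\top K_{k+1,i}\tilde A_i,\quad M=\sum_ip_{ji}\big(\tilde R_{k,i}+\tilde B_i^\top K_{k+1,i}\tilde B_i\big).$$

So (8) is the gain and the recursion of [1], where $K_{k,j}$ is denoted by $\mathrm E\{\mathbf K_k\mid\theta_{k-1}=j\}$. We use these formulas only through

$$\Gamma_{k,j}\begin{bmatrix}I\\L_{k,j}\end{bmatrix}=\begin{bmatrix}K_{k,j}\\0\end{bmatrix}. \tag{9}$$

The upper row of (9) is the definition (8). For the lower row, suppose that all $K_{k+1,i}\succeq0$, so that $\Gamma_{k,j}\succeq0$. If $Ma=0$, the quadratic form of $\Gamma_{k,j}$ vanishes at $(0;a)$. Hence $\Gamma_{k,j}(0;a)=0$, and so $Y^\top a=0$. The range of $Y$ therefore lies in that of $M$, which gives $Y-MM^\dagger Y=0$. Multiplying (9) from the left by $[I\ \ L_{k,j}^\top]$ shows $K_{k,j}\succeq0$, and the induction continues.

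**The costate.** Define the law $\mu^*$ forward in time by

$$U_k^*=L_{k,\theta_{k-1}}\hat\xi_k,\qquad \hat\xi_k=\mathrm E\{\xi_k^*\mid\mathcal I_k^*\}, \tag{10}$$

where a star marks the signals of this loop. Since $\xi_k^*$ and $\mathcal I_k^*$ involve only earlier sequences, $\mu^*$ is well defined and admissible. By induction, $\xi_k^*$, $\hat\xi_k$, and $U_k^*$ are square integrable, so $\mathcal J(\mu^*)<\infty$.

Let $\lambda_k=K_{k,\theta_{k-1}}\hat\xi_k$ for $0\le k\le T$. For $k<T$, abbreviate $D=D_{\theta_k}$, $W=W_{k,\theta_k}$, and $j=\theta_{k-1}$. Then

$$\begin{aligned}
\mathrm E\{Wz_k^*+D^\top\lambda_{k+1}\mid\mathcal I_k^*\}
&=\mathrm E\{Wz_k^*+D^\top K_{k+1,\theta_k}(Dz_k^*+\tilde w_k)\mid\mathcal I_k^*\}\\
&=\Gamma_{k,j}\,\mathrm E\{z_k^*\mid\mathcal I_k^*\}
=\Gamma_{k,j}\begin{bmatrix}I\\L_{k,j}\end{bmatrix}\hat\xi_k
=\begin{bmatrix}\lambda_k\\0\end{bmatrix}.
\end{aligned} \tag{11}$$

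The first equality is the tower property, since $\mathcal I^*_{k+1}$ contains $\mathcal I_k^*$ and $\theta_k$. The second averages over $\theta_k$ by (6) and uses that $w_k$ has mean zero and is independent of $\mathcal I_k^*$. The last two are (10) and (9).

**Optimality.** Let $\mu$ be any admissible law with finite cost, run with the same initial state, noises, and delays as $\mu^*$. Put $d_k=\xi_k-\xi_k^*$ and $\delta_k=z_k-z_k^*$. The noise cancels in (4), so

$$d_0=0,\qquad d_{k+1}=D_{\theta_k}\delta_k. \tag{12}$$

By Lemma 1, $d_k$ and $\delta_k$ are functions of $\mathcal I_k^*$.

Expanding the cost (4) of $\mu$ around the starred trajectory produces twice the cross terms

$$c_k=\delta_k^\top W_{k,\theta_k}z_k^*\quad(k<T),\qquad c_T=d_T^\top\tilde Q_T\xi_T^* .$$

They are integrable by the Cauchy–Schwarz inequality, because both costs are finite. We claim that

$$\mathrm E\{c_k+\dots+c_T\mid\mathcal I_k^*\}=d_k^\top\lambda_k. \tag{13}$$

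For $k=T$, this follows by taking the known factor $d_T$ out of the expectation. If (13) holds for $k+1$, then by the tower property, (12), and (11), its left side for $k$ equals

$$\mathrm E\{c_k+d_{k+1}^\top\lambda_{k+1}\mid\mathcal I_k^*\}
=\delta_k^\top\,\mathrm E\{Wz_k^*+D^\top\lambda_{k+1}\mid\mathcal I_k^*\}
=d_k^\top\lambda_k .$$

This proves (13). Since $d_0=0$, the sum of the cross terms has mean zero. What remains of the expansion is

$$\mathcal J(\mu)=\mathcal J(\mu^*)+\mathrm E\Big\{\sum_{k=0}^{T}\|x_k-x_k^*\|^2_{Q_k}+\sum_{k=0}^{T-1}\|u_k-u_k^*\|^2_{R_k}\Big\}. \tag{14}$$

Hence $\mu^*$ is optimal. As $R_k$ is positive definite, every optimal law has $u_k=u_k^*$ for all $k<T$.

**Remark 2.** Entries that are never applied cost nothing, so $\delta_k$ need not be integrable. This does no harm. The rule $\mathrm E\{a^\top b\mid\mathcal I\}=a^\top\mathrm E\{b\mid\mathcal I\}$ holds for any function $a$ of $\mathcal I$ once $b$ and $a^\top b$ are integrable, as one sees by restricting to the events $\{|a|\le r\}$. In both uses above, $b$ is square integrable. The product is $c_T$ or $c_k+d_{k+1}^\top\lambda_{k+1}$, and the latter is integrable by (13) for $k+1$.

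The whole argument, including both lemmas, remains valid if the states $x_{0:k}$ are added to $\mathcal I_k$. In that case $\hat\xi_k=\xi_k^*$, so the same gain is optimal for state feedback. We have proved Theorem 1 of [1] in the following form.

**Theorem 1.** *Under the assumptions of Sec. 2, the cost (3) attains its minimum over all admissible control laws, and the following statements hold.*

1. *The separation principle holds. An optimal law consists of an estimator that computes $\mathrm E\{\xi_k\mid\mathcal I_k\}$, followed by the feedback gain that is optimal when the state is observed exactly.*
2. *This law is linear in the estimate: $U_k=L_{k,\theta_{k-1}}\mathrm E\{\xi_k\mid\mathcal I_k\}$.*
3. *The gain is given by the backward recursion (7)–(8), started from $K_{T,j}=\tilde Q_T$.*

*Moreover, all optimal laws apply the same inputs to the plant almost surely.*

The vector $\eta_k$ is known to the controller, so only $x_k$ has to be estimated. Filters for the Gaussian case are discussed in [1]. It remains to prove the two lemmas.

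**Lemma 1.** *For every admissible law $\mu$, the differences $d_k$ $(k\le T)$ and $\delta_k$ $(k<T)$ are functions of $\mathcal I_k^*$.*

*Proof.* Suppose the claim holds before time $k$. Then $\mathcal I_k^*$ determines $\delta_{0:k-1}$, hence $U_{0:k-1}$ and, by (12), $d_{0:k}$. The two loops share their ages and time stamps. Their states and measurements are related by $x_t=x_t^*+[I\ \ 0]d_t$ and $y_t=y_t^*+[C\ \ 0]d_t$. Thus $\mathcal I_k^*$ determines $\mathcal I_k$. For $k<T$, it therefore also determines $\delta_k=(d_k;\,\mu_k(\mathcal I_k)-U_k^*)$. ∎

**Lemma 2.** *Equation (6) holds under every admissible law.*

*Proof.* Fix a history $\theta_{0:k-1}$ of positive probability, and let $j=\theta_{k-1}$. Since $\tau_{-1}=0$, we have $j\le k$. By (2), the history is an intersection of conditions on single delays. Each condition says that a sequence has or has not arrived by some time before $k$. The delays therefore remain independent given the history.

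For $0\le s\le\bar\jmath$, the sequence sent at time $k-s$ has not arrived before time $k$, that is, $\tau_{k-s}\ge s$. This decides all conditions of the above kind, so it is the only restriction on $\tau_{k-s}$. For $i\le\bar\jmath$, we obtain the telescoping product

$$\mathrm{Prob}[\theta_k>i\mid\theta_{0:k-1}]=\prod_{s=0}^{i}\frac{\mathrm{Prob}[\tau_0>s]}{\mathrm{Prob}[\tau_0\ge s]}=\mathrm{Prob}[\tau_0>i].$$

Together with $\theta_k\le\bar\jmath+1$, this gives $\mathrm{Prob}[\theta_k=i\mid\theta_{0:k-1}]=p_{ji}$.

By independence, this probability is unchanged if we also condition on $x_0$, all noises, and all sensor delays. The triple $(\mathcal I_k,\xi_k,w_k)$ is a function of these variables and $\theta_{0:k-1}$, and it determines $\theta_{k-1}$. The tower property gives (6). ∎

## 4 COMPARISON

The table compares our proof with that of [1] and with the standard completion of squares [8], [10], as it would run on the model (4). All three need the transition law (6) and the range property behind the pseudoinverse.

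| | Dynamic programming | Completion of squares | Sec. 3 |
|---|---|---|---|
| Central relation | Bellman recursion | quadratic identity for every law | linear identity for one law |
| Noise covariance terms | carried along | carried along | absent |
| Separating an estimation cost | at every stage | at every stage | absent |
| Uncontrolled reference system | introduced | introduced | absent |
| Invariance of the estimation error | required | required | not used |

The saving comes from evaluating only the cross term between two trajectories. One factor of this term is known to the proposed controller, so only the conditional mean of the other factor matters. The other two proofs evaluate the cost itself. They obtain a formula for its minimal value, which is not part of the theorem, but they must show that its second-order terms do not depend on the law.

Of the classical argument for that invariance, we keep only the one-way reconstruction in Lemma 1. The invariance itself follows as a by-product. Exchanging the two laws in Lemma 1 shows that $\mathcal I_k$ and $\mathcal I_k^*$ determine each other. Hence $\xi_k-\mathrm E\{\xi_k\mid\mathcal I_k\}=\xi_k^*-\hat\xi_k$ whenever $\xi_k$ is integrable.

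## 5 CONCLUSIONS

For mutually independent noises and delays, with identically distributed delays toward the actuator, the finite-horizon separation theorem of [1] follows from the linear identity (11) and the induction (13). The argument covers singular matrices in the gain formula, non-Gaussian noise of finite variance, and all measurable control laws.

The acknowledgments enter in two places. They make the index of the gain and of the costate known, and they allow the difference (12) to be reconstructed. Both steps would have to be replaced to treat delayed or missing acknowledgments.

## References

[1] J. Fischer, A. Hekler, M. Dolgov, and U. D. Hanebeck, "Optimal sequence-based LQG control over TCP-like networks subject to random transmission delays and packet losses," arXiv:1211.3020, 2012.

[2] A. Bemporad, "Predictive control of teleoperated constrained systems with unbounded communication delays," in *Proc. 37th IEEE Conference on Decision and Control*, 1998.

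[3] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proceedings of the IEEE*, vol. 95, 2007.

[4] V. Gupta, B. Sinopoli, S. Adlakha, A. Goldsmith, and R. Murray, "Receding horizon networked control," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2006.

[5] I. Matei, N. C. Martins, and J. S. Baras, "Optimal linear quadratic regulator for Markovian jump linear systems, in the presence of one time-step delayed mode observations," in *Proc. 17th IFAC World Congress*, 2008, pp. 8056–8061.

[6] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I, 2nd ed. Athena Scientific, 2000.

[7] J. Fischer, M. Reinhardt, and U. D. Hanebeck, "Optimal sequence-based control and estimation of networked linear systems," arXiv:1211.5086, 2012.

[8] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

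[9] T. T. Georgiou and A. Lindquist, "The separation principle in stochastic control, redux," arXiv:1103.3005, 2011.

[10] M. Afshari and A. Mahajan, "Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise," arXiv:2004.11856, 2020.

[11] J.-M. Bismut, "Linear quadratic optimal stochastic control with random coefficients," *SIAM Journal on Control and Optimization*, vol. 14, 1976.

[12] C. Han, H. Li, W. Wang, and H. Zhang, "Linear quadratic optimal control and stabilization for discrete-time Markov jump linear systems," arXiv:1803.05121, 2018.

[13] H. Li, C. Han, and H. Zhang, "Optimal control and stabilization problem for discrete-time Markov jump systems with indefinite weight costs," arXiv:1803.07270, 2018.

[14] L. E. O. Svensson and M. Woodford, "Optimal policy with partial information in a forward-looking model: Certainty-equivalence redux," NBER Working Paper 9430, 2003.

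[15] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proceedings of the IEEE*, vol. 59, 1971.

[16] A. Albert, "Conditions for positive and nonnegative definiteness in terms of pseudoinverses," *SIAM Journal on Applied Mathematics*, vol. 17, 1969.

[17] A. Hekler, J. Fischer, and U. D. Hanebeck, "Sequence-based control for networked control systems based on virtual control inputs," arXiv:1206.0549, 2012.
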